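# Optimal Reparameterization Gradient without Boundary Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of unbiased gradient estimation in Gaussian variational inference when the model is differentiable on each region of a convex partition of $\mathbb R^n$ and may jump between regions. Suppose that the log density ratio is bounded by $B$, and its gradient within regions by $\Lambda$. For every partition, the best product of model evaluations and second moment, for the gradient in the mean, is $\min\{\Lambda+B\Gamma,\,B\sqrt n\}^2$ up to an absolute constant. Here $\Gamma$ is the total sensitivity of the region probabilities, and $\Gamma^2$ is at most twice the entropy of the model's execution path. The optimum is reached, up to this constant, with one model evaluation and no boundary samples. For affine branch conditions, we implement the estimator in polynomial time while keeping it exactly unbiased.

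## 1 Introduction

Stochastic variational inference depends on gradient estimates that are unbiased and have small variance. For differentiable models, the reparameterization trick [11] usually supplies them. For models with if statements, it is generally biased. Lee, Yu and Yang [14] identified the missing term as an integral over the boundaries between branches, and estimated it by sampling points on those boundaries.

We ask how much this correction has to cost. Boundary sampling pays for the surface area of the boundaries. The score estimator avoids boundaries, but pays for the dimension of the latent space. Given the regions of a particular model, what must *every* unbiased estimator pay?

We answer this question for every partition into convex regions, which covers the models implemented in [14]. The cost is governed by how fast the *probabilities* of the regions change with the variational parameters. We construct an estimator with this cost, and prove a matching lower bound against all unbiased estimators, including adaptive and nonlinear ones.

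The estimator uses the value and gradient of the model at one sample. Its gradient term is never longer than the usual reparameterization gradient, and its value term is controlled by the entropy of the execution path. For bounded models with $L$ hyperplanes near the variational mean, the worst-case cost of the correction falls from order $L^2$ to at most order $L$, and sometimes to a constant. The construction uses Stein kernels of truncated Gaussians. We show how to approximate these kernels in polynomial time so that the error affects only the variance.

## 2 Variational Inference and Boundary Sampling

Let $r(z)$ be an unnormalized posterior on $\mathbb R^n$, let $q_\theta$ be a Gaussian with parameter $\theta\in\mathbb R^d$, and let $\mathsf{ELBO}_\theta=\mathbb E_{q_\theta}[\log(r/q_\theta)]$. Fix the current $\theta$. Write a sample as $f_\theta(X)$, where $f_\theta$ is affine and $X$ has the standard Gaussian law $\gamma$. For any constant baseline $h_0$, put

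$$h(x)=\log\frac{r(f_\theta(x))}{q_\theta(f_\theta(x))}-h_0,\qquad s(x)=(\nabla_\theta\log q_\theta)(f_\theta(x)).$$

The quantity to estimate is

$$\nabla_\theta\mathsf{ELBO}_\theta=\mathbb E[s(X)h(X)].\tag{1}$$

The *score estimator* returns $s(X)h(X)$.

We assume that $s:\mathbb R^n\to\mathbb R^d$ is centered and 1-Lipschitz. The main example is the *mean case* $s(x)=x$, where $\theta$ is the mean measured in units of the noise. Scale parameters are treated at the end of Section 3.

We fix a partition of $\mathbb R^n$, up to null sets, into convex regions $R_1,\dots,R_K$ with $\gamma_k=\gamma(R_k)>0$. A *model* is a function $h=\sum_k\mathbf 1_{R_k}h_k$, specified by pieces $h_k\in C^1(\mathbb R^n)$. We write $\nabla h=\sum_k\mathbf 1_{R_k}\nabla h_k$ and assume $h,\nabla h\in L^2(\gamma)$. For a program with affine branch conditions, each execution path defines one region.

In the mean case, the decomposition of [14] reads

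$$\mathbb E[Xh(X)]=\mathbb E[\nabla h(X)]+\mathsf{BouContr}.$$

The last term integrates the jump of $h$, times the unit normal, over the interfaces between regions with respect to Gaussian surface measure.

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the operator norm, and $\|V\|_p=(\mathbb E|V|^p)^{1/p}$. The letters $C,c$ denote positive absolute constants.

## 3 Reparameterization within Regions

Define $b_k=\mathbb E[s(X)\mid X\in R_k]$, and let $b(x)=b_k$ for $x\in R_k$. The vector $b_k$ is the gradient of the log probability that $q_\theta$ assigns to the $k$-th region, held fixed in $z$-space. Put

$$\Gamma=\sum_k\gamma_k|b_k|,\qquad H=\sum_k\gamma_k\log\frac1{\gamma_k}.$$

The entropy $H$ is at most $\log K$. When regions are execution paths, Kraft's inequality also bounds it by $\log 2$ times the expected number of if statements executed.

**Theorem 1.** *There is a field $\tau:\mathbb R^n\to\mathbb R^{d\times n}$, depending only on $s$ and the partition, such that $\|\tau\|\le1$ everywhere and*

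$$G=\tau(X)\nabla h(X)+b(X)h(X)\tag{2}$$

*is an unbiased estimator of (1) for every model. Moreover, $|b_k|^2\le2\log(1/\gamma_k)$, so that*

$$\Gamma^2\le\mathbb E|b(X)|^2\le2H.$$

*In the mean case with $K=1$, the estimator is $\nabla h(X)$.*

A change in $\theta$ alters the mass of each region and rearranges mass inside it. The term $bh$ accounts for the first effect, and $\tau\nabla h$ for the second. In the mean case, this turns the boundary term into a volume integral:

$$\mathsf{BouContr}=\mathbb E[(\tau-I)\nabla h+bh].$$

The weights are explicit in the mean case if the regions are boxes. Let $\mathcal N$ and $\Phi$ be the standard normal density and distribution function. On the box $\prod_i(a_i,c_i)$, we may take $\tau$ diagonal, with

$$b(x)_i=\frac{\mathcal N(a_i)-\mathcal N(c_i)}{\Phi(c_i)-\Phi(a_i)},\qquad 
\tau(x)_{ii}=\frac1{\mathcal N(x_i)}\int_{a_i}^{x_i}(b(x)_i-t)\,\mathcal N(t)\,dt.$$

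Integration by parts gives unbiasedness. These are the unique such kernels in one dimension, so $|\tau_{ii}|\le1$ by Theorem 1.

We next compare (2) with all other estimators. Let $\mathcal C(\Lambda,B)$ consist of the models with $|\nabla h_k|\le\Lambda$ and $|h_k|\le B$ on $R_k$ for every $k$. An estimator knows the partition, $\Lambda$ and $B$, and may use arbitrary randomness and computation. It accesses the model through adaptive *queries* $(k,x)$, which return $h_k(x)$ and $\nabla h_k(x)$. We allow $x\notin R_k$, so branches may be forced as in [14].

The *work* of an estimator $G$ is

$$\sup_h\mathbb E[\text{number of queries}]\;\cdot\;\sup_h\mathbb E|G|^2,$$

where both suprema are over $\mathcal C(\Lambda,B)$ and must be finite. Let $\mathsf{Work}(\Lambda,B)$ be the infimum over estimators that are unbiased on this class.

**Theorem 2.** *For every convex partition,*

$$B^2\Gamma^2\le\mathsf{Work}(\Lambda,B)\le(\Lambda+B\Gamma)^2.$$

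*In particular, $\mathsf{Work}(0,B)=B^2\Gamma^2$. In the mean case,*

$$\frac1{17}\min\{\Lambda+B\Gamma,\,B\sqrt n\}\le\sqrt{\mathsf{Work}(\Lambda,B)}\le\min\{\Lambda+B\Gamma,\,B\sqrt n\}.$$

*The upper bounds are achieved with a single query.*

Thus, on each partition, the better of (2) and the score estimator is optimal up to a constant, provided that (2) samples regions with suitable importance weights.

The definition of $\Gamma$ does not mention convexity, so one might expect the theorem to hold for all the partitions allowed in [14]. It already fails with two regions.

**Proposition 3.** *In the mean case, there is a partition into two regions, not both convex, for which $\Gamma=0$ and $\mathsf{Work}(0,B)\ge nB^2/5$.*

*Proof.* Let $R_1=\{x:\min_i|x_i|>1/(2n)\}$ and let $R_2$ be its complement. Both are symmetric, so $\Gamma=0$. A union bound gives $\gamma(R_1)\ge0.6$.

For each open orthant, choose a smooth function supported in it and equal to $B$ on its intersection with $R_1$. Use this function as the first piece of a model $g_j$, and zero as the second. Then

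$$\sum_j|\mathbb E[Xg_j(X)]|\ge B\gamma(R_1)\sqrt{2n/\pi}.$$

Lemma 7 in the supplement, which does not use convexity, gives the claim. ∎

For general polyhedra, we have no formula for $\tau$ or $b$. Substituting approximations into (2) would introduce bias. The next theorem avoids this by computing the two weights together.

**Theorem 4.** *Suppose that the regions are convex polyhedra whose boundaries lie in $L\ge1$ hyperplanes, and let $0<\varepsilon<1$. There is a randomized algorithm that receives $X\sim\gamma$ and the inequalities defining its region, makes no query, and returns $(T,\beta)$ such that:*

1. *$G=T\nabla h(X)+\beta h(X)$ is exactly unbiased for every model;*
2. *$\|T\|\le1$ always, and $\|\beta-b(X)\|_4\le\varepsilon$.*

*It uses $\mathrm{poly}(n,d,L,1/\varepsilon)$ real arithmetic operations, Gaussian draws and evaluations of $s$.*

By Hölder's inequality, this estimator satisfies

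$$\|G\|_2\le\|\nabla h\|_2+\|hb\|_2+\varepsilon\|h\|_4,$$

which also covers unbounded models. The running time does not depend on $K$, which can be exponential in $L$.

**Corollary 5.** *Under the conditions of Theorem 4, a polynomial-time unbiased estimator with at most one query has work at most $(\Lambda+B\Gamma+2\varepsilon(\Lambda+B))^2$.*

Finally, consider the log-scale parameters of a mean-field Gaussian, for which $s(x)_i=x_i^2-1$. Set $D=4\sqrt{\log 2n}$ and

$$\tilde s(x)_i=\min(x_i^2,D^2)-\mathbb E\min(X_i^2,D^2).$$

This function is centered and $2D$-Lipschitz, and $\|s-\tilde s\|_2^2\le Cne^{-D^2/4}$. Apply Theorem 1 to $\tilde s/(2D)$, rescale, and add $(s-\tilde s)(X)h(X)$. The result is unbiased and uses one query. On $\mathcal C(\Lambda,B)$, its second moment is at most $C(\Lambda^2+B^2H)\log 2n+CB^2/n$.

## 4 Analytical Evaluation

We isolate the cost of the jumps by taking the mean case with $\Lambda=0$ and $B=1$.

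**Estimators.** The score estimator has work $n$, and the optimal estimator has work $\Gamma^2$.

A *boundary sampler* draws one interface point from a fixed distribution and returns the importance-weighted integrand of $\mathsf{BouContr}$. The implementation in [14] with one Monte Carlo sample has this form. Its expected norm is the surface integral of the absolute jump.

Let $\mathsf{Per}$ be the total Gaussian area of the interfaces. If regions receive independent random signs, this integral has mean $\mathsf{Per}$. Hence every boundary sampler has work at least $\mathsf{Per}^2$, whatever its sampling distribution. The divergence theorem on each region gives $\Gamma\le2\,\mathsf{Per}$.

**Benchmarks.**

| Partition | Score | Boundary sampler | Optimal |
|---|---|---|---|
| Change point: $L$ thresholds in $[-1,1]$ on one coordinate | $n$ | $\Omega(L^2)$ | $\Theta(1)$ |
| Switches: signs of $m$ coordinates | $n$ | $\Omega(m^2)$ | $2m/\pi$ |
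| Routing: argmax in each of $m$ blocks of size $D\ge2$, with $n=mD$ | $mD$ | $\Omega(m^2\log D)$ | $\Theta(m\log D)$ |

In the first row, $\mathsf{Per}\ge L\,\mathcal N(1)$ and $2\mathcal N(1)\le\Gamma\le1$. In the second, $\mathsf{Per}=m\,\mathcal N(0)$ and $|b_k|^2=2m/\pi$.

For one block in the third row, $|b_k|$ lies between $\mathbb E\max_{i\le D}X_i\ge c\sqrt{\log D}$ and $\sqrt{2\log D}$. Its interface area is therefore $\Omega(\sqrt{\log D})$. Both $|b_k|^2$ and interface areas add over blocks.

**Results.** The optimal estimator can beat both alternatives by a polynomial factor. For routing with $m=D=\sqrt n$, both have work $\Omega(n)$, while the optimum is $\Theta(\sqrt n\log n)$.

For any arrangement of $L$ distinct hyperplanes within unit distance of the mean, boundary samplers have work $\Omega(L^2)$, while the optimum is at most $2L\log2$.

These are worst-case comparisons of model evaluations. Boundary sampling can still be better on an individual model whose jumps are much smaller than its values.

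## 5 Related Work

The boundary term of [14] also appears in programming languages for parametric discontinuities [4], financial sensitivities [13] and differentiable simulation [21]. Wagner *et al.* [22] instead smooth the branches and remove the smoothing during optimization. Scheffler *et al.* [21] also give an unbiased estimator for unknown boundaries, whose variance at a jump grows linearly with dimension, and ask about lower bounds in that setting. Our upper bounds use the inequalities of the sampled region. For smooth models, Domke [9] proves sharp variance bounds for the reparameterization estimator itself.

Avoiding boundary samples is an established idea. Generalized likelihood ratio methods [19] and warped-area sampling [3] do so by integration by parts. Parmas and Sugiyama [18] characterize the unbiased single-sample estimators that are linear in $h$ and $\nabla h$, and (2) has this form. Conditioning on branches is used in option pricing [1] and variational inference [20]. To our knowledge, these works do not identify the optimal cost of a partition, bound it by path entropy, or attain it in polynomial time.

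Several ingredients of our proofs are known:

- In the mean case, $\tau$ restricted to a region is a Stein kernel. Fathi [10, Corollary 2.4] obtains bounded Stein kernels for strongly log-concave measures from moment maps. Lipschitz solutions of the associated Poisson equation appear in [16].
- Our computable construction uses the proximal sampler and its contraction [8, 15]. The analysis of capped rejection sampling follows the idea of [12].
- The bound on $b_k$ is the Gaussian level-one inequality. Such bounds control the Fisher information of quantized samples in [5].
- The lower bound combines Bakhvalov's randomly signed bumps [2] with an orthogonality argument of O'Donnell and Servedio [17].

## 6 Conclusion

For every convex partition, the unavoidable cost of jumps in a bounded model is determined by the sensitivity of the region probabilities. This cost is bounded by path entropy and is attained without evaluating the model on a boundary.

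The estimator is elementary for boxes. For general polyhedra, our running time has a very large polynomial degree, and we have not tested the algorithm experimentally. A practical construction of the same weights remains to be found.

# Supplementary Material

## A Proof of Theorem 1

We use two standard results.

- **Brascamp–Lieb inequality [7].** If $\nu$ is $N(y,\sigma^2I)$ conditioned on a convex set of positive measure, then $\operatorname{Var}_\nu g\le\sigma^2\,\mathbb E_\nu|\nabla g|^2$ for locally Lipschitz $g\in L^2(\nu)$.
- **Gaussian concentration [6, Theorem 5.5].** If $g$ is centered and 1-Lipschitz, then $\mathbb Ee^{\lambda g(X)}\le e^{\lambda^2/2}$ for all real $\lambda$.

Fix a convex set $R$ of positive measure and let $\pi=\gamma(\cdot\mid R)$. We write $\pi g$ for $\int g\,d\pi$. For $0<\sigma<1$, let $\pi_y$ be $N(y,\sigma^2I)$ conditioned on $R$. Let $P$ be the Markov operator of the step

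$$x\ \longrightarrow\ Y\sim N\big((1-\sigma^2)x,\ \sigma^2(1-\sigma^2)I\big)\ \longrightarrow\ x'\sim\pi_Y.\tag{3}$$

If $x\sim\pi$, then its conditional law given $Y$ is $\pi_Y$. Thus $P$ preserves $\pi$. Set

$$\ell=\lceil\sigma^{-3}\rceil,\qquad \psi=\sum_{j=0}^{\ell-1}P^js,\qquad A(x)=\mathbb E\big[\operatorname{Cov}_{\pi_Y}(\psi,\mathrm{id})\mid x\big].$$

**Lemma 6.** *We have $\|A\|\le1$. For every smooth $\varphi$ whose derivatives of order at most two have polynomial growth,*

$$\big|\pi\big((s-\pi s)\varphi-A\nabla\varphi\big)\big|\le\sigma\big(\|\varphi\|_{L^2(\pi)}+\|\nabla^2\varphi\|_{L^2(\pi)}\big),$$

*where the Hessian carries the Frobenius norm.*

*Proof.* For a scalar $\kappa$-Lipschitz function $g$, Cauchy–Schwarz and Brascamp–Lieb give

$$|\operatorname{Cov}_{\pi_y}(g,\mathrm{id})|\le\sigma^2\kappa.\tag{4}$$

Since $\nabla_y(\pi_yg)=\sigma^{-2}\operatorname{Cov}_{\pi_y}(g,\mathrm{id})$, the function $Pg$ is $(1-\sigma^2)\kappa$-Lipschitz. Hence $u\cdot\psi$ is $\sigma^{-2}$-Lipschitz for every unit vector $u$. Now (4) gives $\|A\|\le1$.

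Put $\varphi_y(x)=\varphi(x)-x\cdot\pi_y\nabla\varphi$. Conditioning on $Y$, with the chain started from $\pi$, gives

$$\pi\big((\psi-P\psi)\varphi-A\nabla\varphi\big)=\mathbb E\operatorname{Cov}_{\pi_Y}(\psi,\varphi_Y).\tag{5}$$

We have $\operatorname{Var}_{\pi_y}(u\cdot\psi)\le\sigma^{-2}$. Two more applications of Brascamp–Lieb give

$$\operatorname{Var}_{\pi_y}\varphi_y\le\sigma^2\sum_i\operatorname{Var}_{\pi_y}(\partial_i\varphi)\le\sigma^4\,\pi_y\|\nabla^2\varphi\|_F^2.$$

Thus (5) has norm at most $\sigma\|\nabla^2\varphi\|_{L^2(\pi)}$.

Finally, $s-\pi s=(\psi-P\psi)+(P^\ell s-\pi s)$. The function $u\cdot(P^\ell s-\pi s)$ is centered under $\pi$ and has Lipschitz constant at most $(1-\sigma^2)^\ell\le e^{-1/\sigma}\le\sigma$. Its $L^2(\pi)$ norm is therefore at most $\sigma$, which accounts for the remaining term. ∎

The matrix fields of operator norm at most one form a closed, bounded, convex subset of $L^2(\pi)$. Along some sequence $\sigma\to0$, the fields $A$ therefore converge weakly to a field $\tau$ in this set. Lemma 6 yields

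$$\pi\big((s-\pi s)\varphi\big)=\pi(\tau\nabla\varphi)$$

for $\varphi\in C_c^\infty(\mathbb R^n)$. Cutoff and mollification extend the identity to all $\varphi\in C^1(\mathbb R^n)$ with $\varphi,\nabla\varphi\in L^2(\pi)$. Take $R=R_k$ and $\varphi=h_k$, multiply by $\gamma_k$, and sum. This proves unbiasedness.

For a unit vector $u$, Jensen's inequality and Gaussian concentration give

$$\gamma_ke^{\lambda u\cdot b_k}\le\mathbb Ee^{\lambda u\cdot s(X)}\le e^{\lambda^2/2}.$$

Taking $\lambda u=b_k$ gives $|b_k|^2\le2\log(1/\gamma_k)$.

If $R=\mathbb R^n$ and $s(x)=x$, then $Ps=(1-\sigma^2)s$. Hence $A=(1-(1-\sigma^2)^\ell)I\to I$, while $b=0$. ∎

## B Proof of Theorem 2

**Upper bounds.** If $\Lambda+B\Gamma=0$, return zero. Otherwise choose $k$ with probability

$$p_k=\frac{\gamma_k(\Lambda+B|b_k|)}{\Lambda+B\Gamma},$$

draw $X\sim\gamma(\cdot\mid R_k)$, and return $\gamma_k/p_k$ times (2). This is unbiased, since (2) vanishes on regions with $p_k=0$. Its norm is at most $\Lambda+B\Gamma$. In the mean case, the score estimator has work at most $nB^2$.

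**Lower bounds.** These follow from the next lemma.

**Lemma 7.** *Let $g_1,\dots,g_M$ be models such that every query has a nonzero answer for at most one of them. Suppose that $\sum_j\xi_jg_j\in\mathcal C(\Lambda,B)$ for all $\xi\in\{-1,1\}^M$. Then*

$$\sqrt{\mathsf{Work}(\Lambda,B)}\ge\sum_j|v_j|,\qquad v_j=\mathbb E[s(X)g_j(X)].$$

*Proof.* Run an unbiased estimator $G$ on the model with uniformly random signs $\xi$. Each query reveals at most one sign. Let $I_j$ indicate that $\xi_j$ is revealed, and let $\mathcal F$ be generated by the estimator's randomness and the answers it receives.

The sign vectors consistent with a run form a subcube. Thus the unrevealed signs are independent and uniform given $\mathcal F$, and

$$\mathbb E[\xi_j\mid\mathcal F]=\xi_jI_j,\qquad \mathbb E[\xi_i\xi_j\mid\mathcal F]=\xi_iI_i\,\xi_jI_j\quad(i\ne j).$$

Taking expectations in the second identity shows that the variables $\xi_jI_j$ are orthogonal. Unbiasedness and the first identity give $v_j=\mathbb E[\xi_jG]=\mathbb E[\xi_jI_jG]$.

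Choose unit vectors $u_j$ with $u_j\cdot v_j=|v_j|$. Then

$$\sum_j|v_j|=\mathbb E\Big[G\cdot\sum_ju_j\xi_jI_j\Big]\le\|G\|_2\Big(\mathbb E\sum_jI_j\Big)^{1/2}.$$

The sum $\sum_jI_j$ is at most the number of queries. ∎

Let $g_j$ have $j$-th piece identically $B$ and all other pieces zero. The lemma gives $\sqrt{\mathsf{Work}}\ge B\Gamma$.

Now consider the mean case with $\Lambda,B>0$. Choose a maximal set of unit vectors $u_1,\dots,u_M$ with pairwise inner products at most $1/2$. Maximality implies $\max_ju_j\cdot x\ge|x|/2$ for every $x$. Put

$$\Delta_j(x)=u_j\cdot x-\max_{i\ne j}u_i\cdot x,\qquad g_j=\min\{B,\tfrac\Lambda2(\Delta_j)_+\}.$$

Each $g_j$ is $\Lambda$-Lipschitz. The sets $\{g_j>0\}$ are disjoint and cover almost all of $\mathbb R^n$.

Almost everywhere on $\{0<g_j<B\}$ we have $u_j\cdot\nabla g_j\ge\Lambda/4$, and almost everywhere else $\nabla g_j=0$. Also, $(u_j\cdot x)g_j(x)$ is nonnegative, and is at least $B|x|/2$ on $\{g_j=B\}$. Since $v_j=\mathbb E[Xg_j]=\mathbb E[\nabla g_j]$,

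$$2\sum_j|v_j|\ge\sum_j\mathbb E\big[u_j\cdot\nabla g_j+(u_j\cdot X)g_j\big]\ge\mathbb E\min\Big\{\frac\Lambda4,\frac{B|X|}2\Big\}\ge\frac18\min\{\Lambda,B\sqrt n\}.$$

The last step uses $\Pr(|X|\ge\sqrt n/2)\ge1/2$.

To obtain smooth functions, replace $\Delta_j$ by $\Delta_j-\omega$ and mollify $g_j$ at radius $\omega/4$. The resulting functions have disjoint closed supports, satisfy the same bounds, and converge uniformly to $g_j$ as $\omega\downarrow0$. Use each as a model whose pieces all coincide. Lemma 7 and passage to the limit give

$$\sqrt{\mathsf{Work}}\ge\min\{\Lambda,B\sqrt n\}/16.$$

This is trivial if $\Lambda B=0$. Combining the two lower bounds,

$$\min\{\Lambda+B\Gamma,B\sqrt n\}\le B\Gamma+\min\{\Lambda,B\sqrt n\}\le17\sqrt{\mathsf{Work}}.\qquad∎$$

## C Proof of Theorem 4

We estimate the field of Lemma 6 on a slightly smaller region. We then smooth the estimate and cut it off at the original boundary. The resulting field has a divergence that can be sampled without bias, and this divergence determines $\beta$.

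Let $m(x)$ be the distance from $x$ to the complement of its region. It is the smallest normalized slack of the region's inequalities, or $\infty$ if there are none. When finite, it is the distance to one of the $L$ hyperplanes. Hence

$$\Pr\big(a_0\le m(X)\le a_0+a\big)\le La\qquad(a_0,a\ge0).\tag{6}$$

For $0<\alpha<1$, define the *cores* $R'_k=\{x\in R_k:m(x)>2\alpha\}$. They are open and convex. Terms belonging to empty cores are understood to be zero. Since $s$ is centered and 1-Lipschitz, $|s(x)|\le|x|+\sqrt n$, and so $\|s\|_8\le C\sqrt n$.

### C.1 Estimating the kernel on a core

**Lemma 8.** *For $0<\eta<1$, there are $\sigma\le\eta$ and a randomized procedure $\widehat A(w)$, defined for $w$ in a core, such that $\|\widehat A\|\le1$ and*

$$\sum_k\mathbb E\big[\mathbf 1_{R'_k}(X)\,\|\widehat A(X)-A_k(X)\|^2\big]\le C\eta^2.$$

*Here $A_k$ is the field of Lemma 6 for $R'_k$ and $\sigma$. The running time is $\mathrm{poly}(n,d,L,1/\eta)$.*

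*Proof.* First suppose that we can sample each $\pi_y$ exactly. In one trial, draw $Y$ from $w$ as in (3), and draw $X_0,X_0'$ independently from $\pi_Y$. Continue the chain from $X_0$ to obtain $X_1,\dots,X_{\ell-1}$, and return

$$\sum_{j<\ell}s(X_j)(X_0-X_0')^{\mathsf T}.$$

Its mean given $w\in R'_k$ is $A_k(w)$. Take $w=X$ and restrict to the event that $X$ lies in a core. By stationarity, each of $X_0',X_0,\dots,X_{\ell-1}$ has law $\gamma$ restricted to the cores. The trial's expected squared Frobenius norm is therefore at most $C\ell^2n^2$.

Let $\bar A$ average $N=\lceil\ell^2n^2/\eta^4\rceil$ trials. By Chebyshev's inequality, $\|\bar A-A_k\|>\eta$ has total probability at most $C\eta^2$. Return $\bar A/(1+\eta)$ if $\|\bar A\|\le1+\eta$, and zero otherwise. This condition is a positive semidefiniteness test. The error is at most $2\eta$ outside the exceptional event, and at most $2$ always.

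We implement each draw from $\pi_y$ by rejection from $N(y,\sigma^2I)$. If any draw needs more than $Q$ proposals, the whole procedure returns zero. It remains to bound the probability of this event by $C\eta^2$. Set

$$a=\eta^2/L,\qquad D=\sqrt n/\eta,\qquad\lambda=1/(n+D^2),\qquad r_0=\lambda a.$$

Call a core *thick* if it contains an open ball of radius $a$ with center $|x_0|\le D$. Each point of any other core has $m(x)\le2\alpha+a$ or $|x|>D$. By (6) and Markov's inequality, these other cores have total measure at most $2\eta^2$.

By convexity, the open $r_0$-neighborhood of a thick core $R'_k$ lies in its image under the map $x\mapsto y=x+\lambda(x-x_0)$. This map has Jacobian $(1+\lambda)^n\le e$, and

$$|y|^2\ge|x|^2+2\lambda\,x\cdot(x-x_0)\ge|x|^2-\lambda|x_0|^2/2\ge|x|^2-1/2.$$

If $\sigma^2\le1/(2n)$, the law $\nu=N(0,(1-\sigma^2)I)$ satisfies $\nu\le2\gamma$. The neighborhood thus has $\nu$-measure at most $2e^{5/4}\gamma(R'_k)\le7\gamma(R'_k)$.

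Let $Z\sim\gamma$ and $p_k(y)=\Pr(y+\sigma Z\in R'_k)$. At each draw of the uncapped procedure, the pair $(k,Y)$ has law $p_k(y)\nu(dy)$. Splitting according to whether $y$ lies in the neighborhood, and using $p(1-p)^Q\le1/Q$, we get

$$\sum_{k\text{ thick}}\int p_k(1-p_k)^Q\,d\nu\le\frac7Q+\Pr(\sigma|Z|\ge r_0)\le\frac7Q+Cn^5(\sigma/r_0)^{10}.$$

There are $N(\ell+1)\le Cn^2\eta^{-4}\sigma^{-9}$ draws. Choose

$$\sigma=\frac{\eta^6r_0^{10}}{2n^7},\qquad Q=\Big\lceil\frac{N(\ell+1)}{\eta^2}\Big\rceil.$$

A union bound completes the proof. ∎

### C.2 The estimator and its unbiasedness

Let $0<t<1$, $\rho=\sqrt{1-t^2}$ and $\chi(x)=\min\{1,m(x)/\alpha\}$. Given $X\in R_k$, draw independently, for $i=1,\dots,N'$,

$$Z_i\sim\gamma,\qquad W_i=\rho X+tZ_i,\qquad\widehat F_i=\rho\,\mathbf 1_{R'_k}(W_i)\,\widehat A(W_i).$$

Return

$$T=\frac{\chi(X)}{N'}\sum_i\widehat F_i,\qquad 
\beta=s(X)+\frac1{N'}\sum_i\widehat F_i\Big(\nabla\chi(X)-\chi(X)\big(X-\tfrac\rho tZ_i\big)\Big).$$

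By construction, $\|T\|\le1$.

Let $Ug(x)=\mathbb E\,g(\rho x+tZ)$. This operator is self-adjoint on $L^2(\gamma)$ and satisfies $\nabla Ug=\rho U\nabla g$. For bounded measurable $g$, we also have $\nabla Ug(x)=(\rho/t)\,\mathbb E[Zg(\rho x+tZ)]$.

Put $\tilde A(w)=\mathbb E\widehat A(w)$ and $F_k=\rho\,U(\mathbf 1_{R'_k}\tilde A)$. This field is smooth and bounded, with bounded derivatives. Define its Gaussian divergence by $\delta F_k(x)=F_k(x)x-\operatorname{div}F_k(x)$, taking the divergence of each row. On $R_k$,

$$\mathbb E[T\mid X]=\chi F_k,\qquad\mathbb E[\beta\mid X]=s+F_k\nabla\chi-\chi\,\delta F_k.\tag{7}$$

The function $g=\mathbf 1_{R_k}\chi h_k$ is locally Lipschitz, because $\chi$ vanishes on the boundary. Both $g$ and $\nabla g$ lie in $L^2(\gamma)$. Gaussian integration by parts gives $\mathbb E[F_k\nabla g]=\mathbb E[g\,\delta F_k]$, that is,

$$\mathbb E\big[\mathbf 1_{R_k}\big(\chi F_k\nabla h+hF_k\nabla\chi-h\chi\,\delta F_k\big)\big]=0.$$

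Summing over $k$ and using (7) yields $\mathbb E[T\nabla h+\beta h]=\mathbb E[sh]$. This argument does not use the accuracy of $\widehat A$.

### C.3 Accuracy of the value weight

Set $t=\alpha^5/\sqrt n$ and write $W=W_1$. Then $W\sim\gamma$ and $\mathbb E|W-X|^2\le2nt^2$, so

$$\Pr(|W-X|\ge\alpha)\le2\alpha^8.\tag{8}$$

Let $b'_k=\mathbb E[s(X)\mid X\in R'_k]$, $\bar s_k=\mathbf 1_{R'_k}(s-b'_k)$ and $\bar s=\sum_k\bar s_k$. By conditional Jensen, $b$ and $\bar s$ have $L^8$ norms at most $C\sqrt n$. On $R_k$, equation (7) gives $\beta-b=e_1+\dots+e_5$, where

$$
\begin{aligned}
e_1&=\beta-\mathbb E[\beta\mid X],& e_2&=F_k\nabla\chi,& e_3&=s-b-\bar s,\\
e_4&=\bar s-\chi U\bar s_k,& e_5&=\chi\,(U\bar s_k-\delta F_k).
\end{aligned}
$$

**Sampling error.** The term $e_1$ averages conditionally independent centered vectors. Expanding its fourth moment, and using $1/\alpha\le\sqrt n/t$, gives

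$$\|e_1\|_4\le\frac{C\sqrt n}{t\sqrt{N'}}.$$

**Cutoff error.** We have $|\nabla\chi|\le1/\alpha$, and $\nabla\chi(X)\ne0$ only if $m(X)\le\alpha$. In that case, $W\in R'_k$ requires $|W-X|\ge\alpha$. By (8), $\|e_2\|_4\le2\alpha$.

**Shrinking error.** The term $e_3$ equals $b'_k-b_k$ on $R'_k$, and $s-b$ outside the cores. Since

$$\gamma(R'_k)(b'_k-b_k)=-\mathbb E[\mathbf 1_{R_k\setminus R'_k}(s-b_k)],$$

equation (6) gives $\|e_3\|_1\le2\,\mathbb E[|s-b|\mathbf 1_{m\le2\alpha}]\le C\sqrt{nL\alpha}$. By Hölder's inequality,

$$\|e_3\|_4\le\|e_3\|_1^{1/7}\|e_3\|_8^{6/7}\le C\sqrt n\,(L\alpha)^{1/14}.$$

**Smoothing error.** The term $e_4$ is the conditional mean, given $X$, of $\bar s(X)-\chi(X)\bar s_k(W)$. If $m(X)>3\alpha$ and $|W-X|<\alpha$, this difference is $s(X)-s(W)$, of norm at most $\alpha$. Otherwise its norm is at most $|\bar s(X)|+|\bar s(W)|$. By (6) and (8),

$$\|e_4\|_4\le\alpha+C\sqrt n\,(L\alpha)^{1/8}.$$

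**Kernel error.** Let $g$ be a polynomial with $\|g\|_2=1$. The operator $U$ multiplies Hermite components of degree $j$ by $\rho^j$. Consequently $\|Ug\|_2\le1$, and

$$\|\nabla Ug\|_2^2\le\sup_jj\rho^{2j}\le t^{-2},\qquad\|\nabla^2Ug\|_2^2\le\sup_jj^2\rho^{2j}\le t^{-4}.$$

Integration by parts and self-adjointness give

$$\mathbb E[g\,(U\bar s_k-\delta F_k)]=\mathbb E\big[\mathbf 1_{R'_k}\big((s-b'_k)Ug-\tilde A\,\nabla Ug\big)\big].$$

Put $\eta_k^2=\mathbb E[\mathbf 1_{R'_k}\|\tilde A-A_k\|^2]$. By Lemma 6 with $\varphi=Ug$, the right side has norm at most

$$2\sigma\sqrt{\gamma(R'_k)}/t^2+\eta_k/t.$$

Polynomials are dense in $L^2(\gamma)$, so this also bounds the $L^2(\gamma)$ norm of each coordinate of $U\bar s_k-\delta F_k$. Lemma 8 and Jensen's inequality give $\sum_k\eta_k^2\le C\eta^2$, and $\sigma\le\eta$. Summing squares over coordinates and regions yields $\|e_5\|_2\le C\sqrt d\,\eta/t^2$.

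We also have $|U\bar s_k|\le U|\bar s|$ and $|\delta F_k(x)|\le|x|+\sqrt n/t$. Thus $\|e_5\|_8\le C\sqrt n/t$, and

$$\|e_5\|_4\le\|e_5\|_2^{1/3}\|e_5\|_8^{2/3}\le C\big(n\sqrt d\,\eta/t^4\big)^{1/3}.$$

For a sufficiently small absolute constant $c$, choose in order

$$\alpha=\frac cL\Big(\frac\varepsilon{\sqrt n}\Big)^{14},\qquad t=\frac{\alpha^5}{\sqrt n},\qquad\eta=\frac{c\,\varepsilon^3t^4}{n\sqrt d},\qquad N'=\Big\lceil\frac n{c\,\varepsilon^2t^2}\Big\rceil.$$

Each of the five errors is then at most $\varepsilon/5$. The algorithm makes at most $N'$ calls to the procedure of Lemma 8, so its running time is polynomial. ∎

## D Proof of Corollary 5

Assume $\Lambda+B>0$, as the other case is trivial. Compute $(T,\beta)$ and set

$$w=\Lambda+B|\beta|,\qquad w_0=4n(\Lambda+B)/\varepsilon.$$

With probability $p=\min\{1,w/w_0\}$, query the model and return $G/p$. Otherwise return zero. Since $|G|\le w$, this estimator is unbiased and has second moment at most $w_0\mathbb Ew+\mathbb Ew^2$. Its expected number of queries is at most $\mathbb Ew/w_0$. Its work is therefore at most

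$$\big(\mathbb Ew+\mathbb Ew^2/w_0\big)^2.$$

Theorem 4 gives $\mathbb Ew\le\Lambda+B(\Gamma+\varepsilon)$. Brascamp–Lieb on $\mathbb R^n$ gives $\mathbb E|b|^2\le\mathbb E|s|^2\le\mathbb E\|\nabla s\|_F^2\le n$, so $\mathbb Ew^2\le4n(\Lambda+B)^2$. Substitution proves the claim. ∎
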